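# On the Quantum versus Classical Learnability of Unstructured Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sweke, Seifert, Hangleiter and Eisert used the algebraic structure of discrete logarithms to obtain a quantum advantage in the generative modelling of classically generated data. We determine how much advantage remains without structure, that is, in query complexity relative to a random oracle. We score a generator by its overlap with the target, which is one minus the total variation distance. A quantum learner that outputs a classical generator has no superpolynomial advantage, at any accuracy. If a quantum generator is allowed and reaches overlap $\alpha$, then a classical learner reaches essentially $\alpha^2$ with polynomially many queries. The exponent two is optimal: we construct classically generated classes on which a quantum generator reaches a constant overlap $\alpha$, while classical learners with $2^{n^{1/5}}$ queries reach only $O(\alpha^2\log(1/\alpha))$. Thus, for every fixed error, some unstructured class separates quantum from classical learning, but no unstructured class is learnable to all errors by quantum learners alone.

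## 1 Introduction

In the generative version of PAC learning, introduced by Kearns et al. [2], a learner receives samples from an unknown distribution and must return an algorithm that samples from a nearby one. Sweke, Seifert, Hangleiter and Eisert (SSHE) [1] showed that quantum computers help with this task even when the target, the data and the returned generator are all classical. Their separation rests on the decisional Diffie-Hellman assumption and the quantum algorithm for discrete logarithms, and they asked whether such primitives can be avoided. Later separations include a cryptographic one for density modelling [4], and several for targets that themselves come from quantum computations [5].

In this work we ask whether an advantage on classically generated data needs *any* structure. The standard model of an unstructured problem is a random oracle, and there the known results point in two directions.

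For decision problems, structure is necessary. This follows from the Aaronson-Ambainis conjecture [6], recently proved by Turturean [7, 8]. Cakan, Khurana and Tomer [10], building on Blanc, Docter, Strassle and Tan [9], have strengthened the resulting simulation so that it fails on only an exponentially small fraction of oracles. For search and sampling problems, structure is not necessary. Yamakawa and Zhandry [11] gave a verifiable search advantage relative to a random oracle. Blanc, Koch, Lange, Strassle and Tan [12] gave quantum-samplable distributions at distance $1-o(1)$ from the output of every classical circuit of subexponential size.

None of these results decides the setting of SSHE. The simulation theorems estimate acceptance probabilities. A distribution has many generators, however, so finding one is a search problem, and closeness in total variation cannot in general be tested with few samples. The hard distributions of Ref. [12], on the other hand, are by design not classically generated.

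We find that the answer depends on the generator which the learner returns. Call one minus the total variation distance the *overlap*.

1. If the returned generator is classical, a classical learner matches the overlap of the quantum learner, using the same data and polynomially more queries (Theorem 1).
2. If the returned generator is quantum and has overlap $\alpha$, a classical learner achieves overlap $\alpha^2$ (Theorem 2).
3. The quadratic loss is unavoidable, up to a logarithmic factor (Theorem 3).

The first two statements hold up to an arbitrary inverse-polynomial additive error. Together, the results distinguish two notions of advantage. SSHE require the quantum learner to succeed for every error $\epsilon$, and remark that this is slightly stronger than the "quantum learning supremacy" of Coyle et al. [3], for which one fixed $\epsilon$ suffices. For classically generated data and a random oracle, the weaker separation holds unconditionally for each $\epsilon\in(0,1)$, whereas the stronger one is impossible in query complexity.

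Our simulations make up an oracle, choose a generator that works for it, and hard-wire into this generator the few answers on which it depends. This idea comes from black-box separations [13–15] and presampling [16]. To control total variation distance we combine it with a coupling of Marton [17]. The use of concentration of measure together with quantum query weights follows Refs. [9, 10], and we use Turturean's theorem as a black box. Our separation uses the algorithm of Ref. [11] to sample from the normalized *square* of a classically samplable distribution.

Section 2 sets up the model and states the question. Section 3 proves the two simulation theorems, Section 4 proves the separation, and Section 5 lists what remains open.

## 2 Generator Learning Relative to a Random Oracle

For distributions $D,D'$ on a finite set, write $d(D,D')$ for the total variation distance and
$$\mathrm{ov}(D,D')=1-d(D,D')=\sum_x\min\{D(x),D'(x)\}.$$
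At each problem size the relevant part of the oracle is a string $H\in\{0,1\}^N$, which is uniformly random unless stated otherwise. Quantum algorithms may query it in superposition.

**Definition 1 (Oracle Generators).** A *generator* $G$ is a classical or quantum oracle algorithm with no input and a classical output. Its output distribution is denoted $G^H$. A *classically generated class* is a subset of $\{G_k^H\}_k$, for a family $\{G_k\}$ of classical generators indexed by keys $k$.

**Definition 2 (Learners and Scores).** A *learner* $A$ receives a data set $S$ of independent classical samples from a target $G_k^H$, queries $H$, and outputs a description of a generator $G$. As in Ref. [1], it is a GEN-learner if $G$ is classical and a QGEN-learner if $G$ may be quantum. Its *score* is
$$\mathrm{score}^H(A,k)=\mathbb E_S\,\mathbb E_{G\leftarrow A^H(S)}\ \mathrm{ov}(G^H,G_k^H).$$

**Definition 3 (Size).** A learner and a family have *size* $T\ge2$ if keys and data sets are encoded by $T$ bits, each $G_k$ makes at most $T$ queries, and the learner together with one run of its output makes at most $T$ queries. For a GEN-learner we enlarge the family to contain its hypotheses, so that it outputs a key.

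**Question 1.** *Is there a classically generated class on which, for a random oracle, a quantum learner of polynomial size attains a score that classical learners with polynomially many queries cannot approach?*

Three points deserve comment.

**(1) Queries and time.** Only queries to $H$ are charged, so that structure hidden in the rest of the computation cannot create an advantage. Corollaries 1.1 and 3.1 concern running time as well.

**(2) Oracle-dependent classes.** Our simulations hold for all keys simultaneously. The class may therefore depend on $H$ arbitrarily, and its keys may encode solutions to hard search problems about $H$. Taking $\{G_k\}$ to be all oracle circuits of a given size covers every efficiently classically generated class.

**(3) Scores and PAC learning.** An $(\epsilon,\delta)$-PAC learner outputs, with probability at least $1-\delta$, a generator within distance $\epsilon$ of the target. Its score is at least $1-\epsilon-\delta$. Conversely, by Markov's inequality, a learner with score at least $1-\epsilon\delta$ is an $(\epsilon,\delta)$-PAC learner.

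## 3 Classical Simulation of Quantum Generator Learners

### 3.1 Query Weights

Let $Q$ be a quantum algorithm making at most $T$ queries. Its *query weight* $w_i(H)$ is the sum, over its queries, of the probability that measuring the address register just before that query would give $i$. Thus $\sum_iw_i(H)\le T$. For a vector $v$ and a set $\Delta$, write $v_\Delta=\sum_{i\in\Delta}v_i$.

Suppose $H$ and $H'$ differ only on $\Delta$. The hybrid argument [18] bounds the trace distance between the states of $Q^H$ and $Q^{H'}$, at every time, by $2\sqrt{Tw_\Delta(H)}$. In particular,
$$d(Q^H,Q^{H'})\le2\sqrt{Tw_\Delta(H)}.\tag{1}$$
For a classical generator $G$, let $g^G_i(H)$ be the probability that it queries $i$. Runs of $G^H$ and $G^{H'}$ with the same coins coincide unless the former queries $\Delta$. This has probability at most $g^G_\Delta(H)$.

With $X$ uniform, define
$$\phi(Q)=\mathbb E\,\|w(X)\|_2^2,\qquad \phi(G)=\mathbb E\,\|g^G(X)\|_2^2 .$$
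A *restriction* $\rho$ is a partial assignment of the oracle, and $U_\rho$ is the uniform distribution on its extensions. To *hard-wire* $\rho$ into an algorithm is to answer those addresses from a table. After hard-wiring, everything below applies to the cube of the remaining free addresses. We use the same symbol for a restriction and its domain.

**Fact 1 (Aaronson-Ambainis Theorem [7], in the form of [8, Theorem 1]).** *There is $c_0>0$ such that every polynomial $p:\{0,1\}^N\to[0,1]$ of degree at most $\ell$ has a coordinate $j$ with*
$$\mathbb E\,(p(X)-p(X^{\oplus j}))^2\ge c_0\,\mathrm{Var}(p)^8/\ell^{12}.$$

The next two lemmas are versions of tools from Refs. [9, 10]. We prove them in the form we need.

**Lemma 1 (No Hidden Heavy Queries).** *For every $\gamma\in(0,1)$ there is $\tau=1/\mathrm{poly}(T,1/\gamma)$ such that, if $\mathbb E\,w_i(X)\le\tau$ for all $i$, then $\phi(Q)\le\gamma$.*

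*Proof.* For any set $J$ of addresses, $w_J/T$ is a polynomial of degree at most $2T$ [19] with values in $[0,1]$. Flipping $X_j$ changes it by at most $2\sqrt{Tw_j(X)}$. Fact 1 therefore gives
$$\mathrm{Var}(w_J/T)\le v:=\big(4T\tau(2T)^{12}/c_0\big)^{1/8}.$$
For a uniformly random set $J$,
$$\mathbb E_J\mathrm{Var}(w_J)=\tfrac14\mathrm{Var}\Big(\sum_iw_i\Big)+\tfrac14\sum_i\mathrm{Var}(w_i).$$
Hence $\phi(Q)=\sum_i(\mathbb Ew_i)^2+\sum_i\mathrm{Var}(w_i)\le T\tau+4T^2v$, and the claim follows. ∎

Call a random oracle string *$\Lambda$-dense* if its density relative to the uniform distribution is at most $\Lambda$. Consider a classical procedure whose answers so far form the restriction $\rho$. Its query to a new address $i$ is *heavy* if $\mathbb E_{X\leftarrow U_\rho}w_i(X)\ge\tau/2$.

**Lemma 2 (Few Heavy Queries).** *Let a randomized procedure query a $\Lambda$-dense $H$ and end with the restriction $\rho$. Except with probability $2\xi$, both of the following hold.*

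*(a) It makes fewer than $P_0=\lceil\log_2(\Lambda/\xi)\rceil\cdot\lceil4T/\tau\rceil$ heavy queries.*

*(b) Given its coins and $\rho$, the free part of $H$ is $(\Lambda/\xi)$-dense.*

*Proof.* First let $H$ be uniform. The sum of $w_i(H)$ over the heavy queries is at most $T$, and each term has conditional expectation at least $\tau/2$ when the query is made. So, from any point on, the expected number of further heavy queries is at most $2T/\tau$. Each further block of $\lceil4T/\tau\rceil$ heavy queries is thus completed with conditional probability at most $1/2$. Hence (a) fails with probability at most $\xi/\Lambda$ for uniform $H$, and at most $\xi$ for dense $H$.

For (b), fix the coins. The outcomes $\rho$ that are less than $\xi$ times as likely as under a uniform oracle have total probability at most $\xi$. All other outcomes satisfy (b). ∎

### 3.2 Transplanting a Classical Generator

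We need Marton's coupling for the uniform measure. Relative entropies are measured in nats.

**Lemma 3 (Marton's Coupling [17]).** *If $Y\in\{0,1\}^N$ has relative entropy $I$ with respect to the uniform distribution, it can be coupled with a uniform $X$ so that*
$$\mathbb E\sum_i\Pr[X_i\ne Y_i\mid X]^2\le2I\quad\text{and}\quad\mathbb E\sum_i\Pr[X_i\ne Y_i\mid Y]^2\le2I.$$

*Proof.* Put $b_i=\Pr[Y_i=1\mid Y_{<i}]-\frac12$. Take independent uniform $u_i\in[0,1]$, and set $X_i=\mathbf 1[u_i\le\frac12]$ and $Y_i=\mathbf 1[u_i\le\frac12+b_i]$. Given $X$ and $u_{<i}$, these bits differ with probability at most $2|b_i|$. Given $Y$, they differ with probability at most $|b_i|/(\frac12+|b_i|)\le2|b_i|$. By Jensen's inequality both sums are at most $4\sum_i\mathbb Eb_i^2$. The chain rule and Pinsker's inequality give $2\sum_i\mathbb Eb_i^2\le I$. ∎

The following lemma is our main tool. It replaces a generator whose key is correlated with the oracle by a generator that is independent of the oracle.

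**Lemma 4 (Transplant).** *Let $(H,k)$ be jointly distributed, with $k$ in a set $K$ indexing classical $T$-query generators. Let $I\ge1$ be at least $\ln|K|$ plus the relative entropy of $H$ with respect to the uniform distribution. For $M\ge2IT$, let $\pi$ record the queries and answers in $M$ independent runs of $G_k^H$. Let $F$ be $G_k$ with $\pi$ hard-wired, and put $\theta=\sqrt{2IT/M}$.*

*Then $(H,k,\pi)$ can be coupled with a uniform $X$ that is independent of $(k,\pi)$, such that the following hold for $\Delta=\{i:X_i\ne H_i\}$.*

*(a) Runs of $G_k^H$ and $F^X$ with the same fresh coins differ with probability at most $\theta$. In particular, $\mathbb E\,d(G_k^H,F^X)\le\theta$.*

*(b) $\mathbb E\,\phi(F)\le3T\theta$.*

*(c) If a random vector $v\ge0$ is conditionally independent of $(H,k,\pi)$ given $X$, then*
$$\mathbb E\,v_{\Delta\setminus\pi}\le\sqrt{2I\,\mathbb E\|v\|_2^2},\qquad\mathbb E\,v_\Delta\le\sqrt{(2I+TM)\,\mathbb E\|v\|_2^2}.$$

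*Proof.* Let $r$ be the coins of the $M$ runs, and let $Z=(k,r,\pi)$. Conditioning on $k$ increases the expected relative entropy of $H$ by at most $\ln|K|$. For fixed $(k,r)$, the oracles that produce a given record $\pi$ are exactly its extensions. By the chain rule, the law of $H$ given $Z$ thus has expected relative entropy at most $I$ with respect to $U_\pi$.

Given $Z$, apply Lemma 3 to the addresses outside $\pi$, and let $X$ consist of fresh uniform bits on $\pi$. Then $X$ is uniform for every value of $Z$.

(a) Write $g=g^{G_k}(H)$. Given $(H,k)$, address $i$ lies outside $\pi$ with probability $(1-g_i)^M$. Therefore
$$\mathbb E\sum_{i\notin\pi}g_i^2=\mathbb E\sum_ig_i^2(1-g_i)^M\le T/M.$$
The two runs differ only if $G_k^H$ queries $\Delta\setminus\pi$. By Cauchy-Schwarz, this has probability at most
$$\mathbb E\sum_{i\notin\pi}g_i\Pr[i\in\Delta\mid Z,H]\le\sqrt{T/M}\,\sqrt{2I}=\theta.$$

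(b) Write $g'=g^F(X)$, which vanishes on $\pi$. Outside $\pi$ we use $g_i'^2\le g_i^2+2(g'_i-g_i)_+$. The sum $\sum_i(g'_i-g_i)_+$ is at most $T$ times the conditional probability that the runs differ. Since $F$ and $X$ are independent,
$$\mathbb E\,\phi(F)=\mathbb E\|g'\|_2^2\le T/M+2T\theta\le3T\theta.$$

(c) Lemma 3 gives $\mathbb E\sum_i\Pr[i\in\Delta\setminus\pi\mid Z,X]^2\le2I$. Replacing $\Delta\setminus\pi$ by $\Delta$ adds at most $|\pi|\le TM$. By Jensen's inequality both bounds survive when we condition on $X$ alone. Finally, $\mathbb E\,v_\Delta=\mathbb E\sum_iv_i\Pr[i\in\Delta\mid X]$, and likewise for $\Delta\setminus\pi$, so Cauchy-Schwarz applies. ∎

### 3.3 Learners with Classical Output Generators

**Theorem 1 (No Unstructured Advantage for GEN-Learners).** *Let $A$ be a quantum GEN-learner of size $T$, and let $\eta\in(0,1)$ and $L\ge1$. There is a classical GEN-learner $B$, using the same data and $\mathrm{poly}(T,L,1/\eta)$ queries, such that with probability at least $1-2^{-L}$ over $H$,*
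$$\mathrm{score}^H(B,k)\ge\mathrm{score}^H(A,k)-\eta\qquad\text{for all }k.$$
*The output of $B$ is a member of the family with polynomially many addresses hard-wired.*

*If $A$ and the $G_k$ are given as oracle circuits of size at most $T$, then $B$ can be implemented in time $\mathrm{poly}(T,L,1/\eta)$, given the ability to sample from quantum circuits that do not query $H$.*

*Proof.* Put
$$\xi=\eta/12,\qquad\Lambda=2^{T+L},\qquad I=T+2\ln(2\Lambda/\xi).\tag{2}$$
Fix a data set $S$. Let $Q$ be the generator that runs $a\leftarrow A(S)$ and then runs $G_a$ once, and let $w$ be its query weights. With parameters $M'$ and $\tau$ chosen below, $B$ does the following.

1. Starting from the empty restriction $\rho$, estimate $\mathbb E_{X\leftarrow U_\rho}w_i(X)$ within $\tau/4$ for every free address $i$. If some estimate is at least $3\tau/4$, query that address, extend $\rho$ and repeat. Stop after $P_0$ queries at the latest, with $P_0$ as in Lemma 2.
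2. Make up an oracle $\tilde H\leftarrow U_\rho$ and draw $a\leftarrow A^{\tilde H}(S)$.
3. Record the queries and answers $\pi'$ in $M'$ runs of $G_a^{\tilde H}$. Output $F'$, which is $G_a$ with $\rho$ and $\pi'$ hard-wired.

Only Step 1 queries $H$. If time is free, its estimates can be exact.

For the efficient implementation, recall that a $q$-query algorithm has the same output distribution on a $2q$-wise independent oracle as on a uniform one [19]. Steps 2 and 3 are therefore a polynomial-size quantum circuit without oracle. As in Ref. [10], the estimates are obtained by running $Q$ on such a simulated oracle and measuring a random query. There are at most $2^{T+1}$ addresses. By Hoeffding's inequality, polynomially many repetitions make all estimates correct except with probability $\xi$, whatever $H$ is.

*Reduction to a dense oracle.* Define
$$\mathrm{err}(H,D)=\mathbb E_{a\leftarrow A^H(S)}\,d(G_a^H,D).$$
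Call $H$ *bad* if some $k$ satisfies $\mathbb E\,d(F'^H,G_k^H)>\mathrm{err}(H,G_k^H)+\eta$, where the expectation is over the coins of $B$. It suffices to show that less than a $1/\Lambda$ fraction of oracles are bad. A union bound over the $2^T$ data sets, followed by averaging over $S$, then proves the theorem.

Suppose otherwise. Let $H$ be a uniformly random bad oracle, and let $k=k(H)$ witness that it is bad. Then $H$ is $\Lambda$-dense. By Lemma 2, except with probability $3\xi$, Step 1 ends with all free mean weights at most $\tau$ and with the free part of $H$ being $(\Lambda/\xi)$-dense. Condition on such an outcome and hard-wire $\rho$ everywhere. We will show that
$$\mathbb E\,d(F'^H,G_k^H)\le\mathbb E\,\mathrm{err}(H,G_k^H)+6\xi.\tag{3}$$
The unconditional excess error is then at most $9\xi<\eta$, which is a contradiction.

*Two transplants.* Apply Lemma 4 to $(H,k)$ with $M$ runs, obtaining $\pi,F,\theta,\Delta$ and $X$. Apply it also to $(\tilde H,a)$ with $M'$ runs, obtaining $\pi',F',\theta'$ and a uniform $X'$. Join the two couplings by setting $X'=X$ and making $(H,k,\pi)$ and $(\tilde H,a,\pi')$ conditionally independent given $X$.

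Since $(a,\pi')$ is independent of $X$, it is independent of $(H,k,\pi,X)$. Thus $(H,k,F')$ has the same law as in the real execution. By symmetry, $(k,\pi)$ is independent of $(\tilde H,a,\pi',X)$.

We need three estimates. First, since $\pi$ is independent of $(\tilde H,a)$, a run of $G_a^{\tilde H}$ queries $\pi$ with probability at most $TM\tau$. By Lemma 4(a), a run of $F'^X$ does so with probability at most $TM\tau+\theta'$. Parts (b) and (c), with $v=g^{F'}(X)$, bound the probability that it queries $\Delta\setminus\pi$. Together they give
$$\mathbb E\,d(F'^H,F'^X)\le TM\tau+\theta'+\sqrt{6IT\theta'}.\tag{4}$$

Second, part (c) for the second coupling, with $v=g^F(X)$, gives
$$\mathbb E\,d(F^{\tilde H},F^X)\le\sqrt{3T\theta\,(2I+TM')}.\tag{5}$$

Third, the weights $w$ dominate both the weights of $A$ and the average query probabilities of $G_a$. Replacing $X$ by $H$, first in $G_a$ and then in $A$, shows that for every $D$,
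$$|\mathrm{err}(X,D)-\mathrm{err}(H,D)|\le w_\Delta(X)+2\sqrt{Tw_\Delta(X)}\le3\sqrt{Tw_\Delta(X)}.$$
If $\phi(Q)\le\gamma$, part (c) with $v=w(X)$ therefore gives
$$\mathbb E\sup_D|\mathrm{err}(X,D)-\mathrm{err}(H,D)|\le3\sqrt T\,\big((2I+TM)\gamma\big)^{1/4}.\tag{6}$$

*Parameters.* We choose them in the following order.

- Choose $M'$ so that $\theta'+\sqrt{6IT\theta'}\le\xi$.
- Choose $M$ so that $\theta$ plus the right side of (5) is at most $\xi$.
- Choose $\gamma$ so that the right side of (6) is at most $\xi$.
- Choose $\tau\le\xi/(TM)$ so that Lemma 1 gives $\phi(Q)\le\gamma$.

Each of $M',M,1/\gamma,1/\tau$ is $\mathrm{poly}(T,L,1/\eta)$. The triangle inequality along the sequence $F'^H,\ F'^X,\ G_a^{\tilde H},\ F^{\tilde H},\ F^X,\ G_k^H$ now yields
$$\mathbb E\,d(F'^H,G_k^H)\le\mathbb E\,d(G_a^{\tilde H},F^{\tilde H})+4\xi.$$
The generator $F$ is independent of $(\tilde H,a)$ and of $X$, and both oracles are uniform. Hence
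$$\mathbb E\,d(G_a^{\tilde H},F^{\tilde H})=\mathbb E\,\mathrm{err}(X,F^X)\le\mathbb E\,\mathrm{err}(H,G_k^H)+2\xi,$$
where the last step uses (6) and Lemma 4(a). This proves (3). ∎

Recall that $\mathsf{SampBQP}=\mathsf{SampBPP}$ means that quantum circuits without oracle can be sampled classically, to any inverse-polynomial distance, in polynomial time.

**Corollary 1.1.** *Suppose $\mathsf{SampBQP}=\mathsf{SampBPP}$. With probability one, relative to a random oracle, every efficiently classically generated class that is efficiently quantum PAC GEN-learnable is efficiently classically PAC GEN-learnable.*

*Proof.* There are countably many polynomial-time learners and polynomial bounds on the target circuits. Fix one of each. For problem size $n$ and $\epsilon=\delta=1/j$, apply Theorem 1 with $\eta=1/j$ and $L=n+j$. Simulate the quantum circuits of $B$ classically, with total error $1/j$.

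By the Borel-Cantelli lemma, almost surely the conclusion of the theorem holds for all but finitely many pairs $(n,j)$, and so for all pairs with $j$ large enough. On any class that the quantum learner learns, the classical learner then has score at least $1-4/j$. ∎

The proof is unchanged if all algorithms also have a $\mathsf{PSPACE}$ oracle, and the hypothesis is then true. That world has one-way functions and the verifiable quantum advantage of Ref. [11]. So no relativizing argument can derive the separation of SSHE from those two ingredients.

### 3.4 Learners with Quantum Output Generators

**Theorem 2 (At Most a Quadratic Advantage for QGEN-Learners).** *Let $A$ be a quantum QGEN-learner of size $T$, and let $\eta\in(0,1)$ and $L\ge1$. There is a classical GEN-learner $B$, using the same data and $\mathrm{poly}(T,L,1/\eta)$ queries, such that with probability at least $1-2^{-L}$ over $H$,*
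$$\mathrm{score}^H(B,k)\ge\mathrm{score}^H(A,k)^2-\eta\qquad\text{for all }k.$$
*The output of $B$ is a member of the family with polynomially many addresses hard-wired.*

In particular, an expected error $\epsilon$ becomes at most $2\epsilon-\epsilon^2+\eta$. A class that a quantum learner of polynomial size can PAC learn to every accuracy is therefore classically PAC learnable with polynomially many queries.

Here the quantum learner supplies no classical generator that we could transplant. We choose one using the next lemma, whose proof uses the optimality condition for log-optimal portfolios [21].

**Lemma 5 (Quadratic Mixture).** *Let $Q$ be a generator and $\mathcal F$ a finite nonempty set of generators. For uniform $X$, put $\alpha_F=\mathbb E_X\,\mathrm{ov}(Q^X,F^X)$. There is a distribution $p$ on $\mathcal F$ such that*
$$\mathbb E_{F'\leftarrow p}\,\mathbb E_X\,\mathrm{ov}(F'^X,F^X)\ge\alpha_F^2\qquad\text{for all }F\in\mathcal F.$$

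*Proof.* Draw $X$ and then $x\leftarrow Q^X$, and let $u_F=\min\{1,F^X(x)/Q^X(x)\}$. Then $\mathbb Eu_F=\alpha_F$. Both $F^X(x)$ and $F'^X(x)$ are at least $Q^X(x)u_Fu_{F'}$, so
$$\mathbb E_X\,\mathrm{ov}(F'^X,F^X)\ge\mathbb E\,u_Fu_{F'}.$$

Let $\Omega$ be the event that some $u_F$ is positive, and write $u_p=\sum_Fp_Fu_F$. Choose $p$ to maximize $\mathbb E[\mathbf 1_\Omega\ln u_p]$. The maximum is finite, so $u_p>0$ on $\Omega$. Differentiating in the direction of $F$ gives $\mathbb E[\mathbf 1_\Omega u_F/u_p]\le1$. By Cauchy-Schwarz,
$$\alpha_F^2\le\mathbb E[u_Fu_p]\cdot\mathbb E[\mathbf 1_\Omega u_F/u_p]\le\mathbb E[u_Fu_p].\qquad∎$$

*Proof (Theorem 2).* Use the parameters (2) and fix $S$. Let $Q=Q_S$ run $A(S)$ and then run its output once. Overlap is concave, so $\mathbb E_S\,\mathrm{ov}(Q_S^H,G_k^H)^2\ge\mathrm{score}^H(A,k)^2$.

*A game.* We use a minimax argument over dense distributions, as in the hard-core lemma [20]. The learner chooses a decision tree of depth at most $P$. Each leaf is labelled by a member $F'$ of the family with at most $P+TM$ addresses hard-wired. The adversary chooses a distribution $\mu$ of $(H,k)$ under which $H$ is $\Lambda$-dense. The payoff is
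$$\mathbb E\big[\mathrm{ov}(F'^H,G_k^H)-\mathrm{ov}(Q^H,G_k^H)^2\big].$$

We will show that, for polynomial $P$ and $M$, every $\mu$ has a randomized response with payoff at least $-\eta$. By the minimax theorem, one randomized tree then achieves this against all $\mu$. For this tree, the oracles on which some key has payoff below $-\eta$ form less than a $1/\Lambda$ fraction, since otherwise they would define a strategy for the adversary. A union bound over $S$ finishes the proof as before.

*The response to $\mu$.* Let $\pi$ be the record of $M$ runs of $G_k^H$. The tree repeatedly queries a free address $i$ that satisfies
$$\mathbb E_{X\leftarrow U_\rho}w_i(X)>\tau\qquad\text{or}\qquad\Pr_\mu[i\in\pi\mid\rho]>\tau,$$
as long as one exists. Since $|\pi|\le TM$, the expected number of queries of the second kind is at most $TM/\tau$. Put $P=P_0+\lceil TM/(\tau\xi)\rceil$. By Lemma 2 and Markov's inequality, except with probability $3\xi$, the process stops within $P$ queries and leaves the free part of $H$ $(\Lambda/\xi)$-dense. We truncate the tree at depth $P$, condition on such an outcome $\rho$, and hard-wire it.

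Let $\alpha$ be $\mathrm{ov}(Q^H,G_k^H)$ rounded down to a multiple of $\xi$. Apply Lemma 4 with the pair $(k,\alpha)$ as the key, which our choice of $I$ allows. This gives $F$ and a uniform $X$ independent of $(k,\alpha,\pi)$.

Let $\mathcal F$ consist of the members of the family, with at most $TM$ further addresses hard-wired, that have $\phi\le3T\theta/\xi$. By Lemma 4(b), $F\in\mathcal F$ except with probability $\xi$. The learner outputs an independent $F'\leftarrow p$, with $p$ given by Lemma 5.

The pair $(F',X)$ is independent of $\pi$, and each address lies in $\pi$ with probability at most $\tau$. So a run of $F'^X$ queries $\pi$ with probability at most $T\tau$. If $\phi(Q)\le\gamma$, then Lemma 4 and Eq. (1) give
$$\begin{aligned}
\mathbb E\,d(G_k^H,F^X)&\le\theta,\\
\mathbb E\,d(F'^H,F'^X)&\le T\tau+\sqrt{6IT\theta/\xi},\\
\mathbb E\,d(Q^H,Q^X)&\le2\sqrt T\big((2I+TM)\gamma\big)^{1/4}.
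\end{aligned}$$
Choose $M$, then $\gamma$, then $\tau$ (using Lemma 1), so that each right side is at most $\xi$. These choices are polynomial and do not depend on $\mu$.

Since $F,F',X$ are independent, Lemma 5 gives
$$\mathbb E\,\mathrm{ov}(F'^H,G_k^H)\ge\mathbb E\,\mathrm{ov}(F'^X,F^X)-2\xi\ge\mathbb E\,\alpha_F^2-3\xi.$$
Since $X$ is independent of $(\alpha,F)$, Jensen's inequality gives
$$\mathbb E(\alpha-\alpha_F)_+\le\mathbb E\big(\alpha-\mathrm{ov}(Q^X,F^X)\big)_+\le2\xi.$$
Consequently $\mathbb E\alpha_F^2\ge\mathbb E\alpha^2-4\xi\ge\mathbb E\,\mathrm{ov}(Q^H,G_k^H)^2-6\xi$. The conditional payoff is at least $-9\xi$, and the overall payoff is at least $-12\xi=-\eta$. ∎

## 4 A Quantum/Classical Separation at Fixed Accuracy

We now show that the square in Theorem 2 cannot be replaced by any smaller power.

**Theorem 3 (The Quadratic Advantage Is Attained).** *There is a constant $c_1$ such that, for arbitrarily small constants $\alpha>0$, there are an efficiently classically generated class $\{D_k^H:k\in\{0,1\}^n\}$ and a polynomial-time quantum generator $Q$ with the following properties for large $n$.*

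*(a) Except with negligible probability over $H$, $\mathrm{ov}(Q^H,D_k^H)\ge\alpha$ for all $k$.*

*(b) Every classical or quantum GEN-learner $B$ of size at most $2^{n^{1/5}}$ satisfies*
$$\mathbb E_{H,k}\,\mathrm{score}^H(B,k)\le c_1\alpha^2\ln(1/\alpha),$$
*where $k$ is uniform.*

Each target will be the image, under a function $f$, of a secret random set of seeds. A point with many preimages is more likely to lie in its support. A quantum generator can favour such points more strongly than any classical algorithm can.

### 4.1 Sampling Collisions

We use the following consequence of Ref. [11, Lemma 4.2]. The parameter $n$ ranges over the block lengths of the folded Reed-Solomon codes constructed there.

**Fact 2 (Yamakawa-Zhandry Codes).** *There are a constant $\zeta>0$ and explicit folded linear codes $C\subseteq\Sigma^n$, where $\Sigma$ is a vector space over a field of characteristic two, $|\Sigma|=2^{n^{\Theta(1)}}$ and $|C|\ge2^n$, with the following properties.*

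*(i) For any sets $S_i\subseteq\Sigma$ of size at most $2^{n^{1/4}}$, only $2^{o(n)}$ codewords $c$ have $c_i\in S_i$ for at least $(1-\zeta)n$ indices.*

*(ii) Let $\mathcal E$ be the distribution on $\Sigma^n$ whose symbols are independently zero with probability $1/2$ and otherwise uniform. There is a polynomial-time map $\mathrm{Dec}$ such that, except with negligible probability over $e\leftarrow\mathcal E$, we have $\mathrm{Dec}(v+e)=v$ for all $v\in C^\perp$.*

The next lemma is the algorithm of Ref. [11]. We repeat the analysis because we need its output distribution.

**Lemma 6.** *Let $O:[n]\times\Sigma\to\{0,1\}$ be uniformly random. There is a polynomial-time quantum algorithm with oracle $O$ whose output distribution has negligible expected $\ell_1$ distance from*
$$\nu(c)=\frac{2^n}{|C|}\,\mathbf 1[c\in C\text{ and }O(i,c_i)=0\text{ for all }i].$$

*Proof.* Let
$$|\varphi\rangle=\bigotimes_{i=1}^n\sum_{s\in\Sigma}\frac{1+(-1)^{O(i,s)}}{\sqrt{2|\Sigma|}}\,|s\rangle.$$
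The quantity $\mathbb E(\|\varphi\|^2-1)^2=(1+1/|\Sigma|)^n-1$ is negligible. So $|\varphi\rangle$ can be prepared with negligible error, by measuring $O(i,\cdot)$ on fresh uniform superpositions until the outcome is zero. A coordinatewise calculation shows that its Fourier amplitudes satisfy
$$\mathbb E\,\hat\varphi(e)\hat\varphi(e')=\mathbf 1[e=e']\,\mathcal E(e).\tag{7}$$

Prepare $|C^\perp|^{-1/2}\sum_{v\in C^\perp}\sum_e\hat\varphi(e)|v\rangle|e\rangle$, and apply the permutation
$$|v\rangle|e\rangle\mapsto|v-\mathrm{Dec}(v+e)\rangle|v+e\rangle.$$
Compare the result with the ideal vector, in which the first register is always $|0\rangle$. The difference is $\sum_e\hat\varphi(e)|\chi_e\rangle$, where $|\chi_e\rangle$ is independent of $O$, has norm at most $2$, and vanishes if $e$ is always decoded correctly. By (7) and Fact 2(ii), the difference has negligible expected squared norm.

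An inverse Fourier transform turns the second register of the ideal vector into
$$|C^\perp|^{1/2}\sum_{c\in C}\varphi(c)|c\rangle=\sum_c\sqrt{\nu(c)}\,|c\rangle.$$
The algorithm applies this transform and measures. Since $\mathbb E\sum_c\nu(c)=1$, Cauchy-Schwarz turns the bound on vectors into the claimed $\ell_1$ bound. ∎

Fix a large constant $t$. We read a part of the oracle, reserved for the size $n$, as bits $H(j,z,i,s)$ with $j\in[t]$, $z\in\{0,1\}^n$, $i\in[n]$ and $s\in\Sigma$. For $c\in C$, put
$$h_j(c,z)=\big(H(j,z,i,c_i)\big)_{i\le n}\in\{0,1\}^n,\qquad W_j(c,y)=|\{z:h_j(c,z)=y\}|.$$
Let $\mathcal X=(C\times\{0,1\}^n)^t$ and $V=|\mathcal X|$. Define $f:\mathcal X\to\mathcal X$ by
$$f\big((c^j,z^j)_{j\le t}\big)=\big(c^j,h_j(c^j,z^j)\big)_{j\le t}.$$
A point $x=(c^j,y^j)_j$ has $W(x)=\prod_jW_j(c^j,y^j)$ preimages. Evaluating $f$ on a uniform input gives a point with about $2^t$ preimages on average, and classically this cannot be improved.

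**Lemma 7.** *If a classical algorithm with $2^{O(n^{1/5})}$ queries outputs $x\in\mathcal X$, then $\mathbb E\,W(x)\le2^t+o(1)$.*

*Proof.* Extend the algorithm so that, after choosing $x$, it fully evaluates $h_j(c^j,z)$ for every pair $(j,z)$ that occurred in one of its queries. It still makes only $P\le2^{n^{1/4}}$ queries.

Let $K_j$ be the number of these evaluations in block $j$ that equal $y^j$. Given the transcript, the variables $W_j(c^j,y^j)-K_j$ are independent binomials with mean at most one. The conditional expectation of $W(x)$ is therefore at most $\prod_j(K_j+1)$. This is always at most $(P+1)^t=2^{o(n)}$. It is at most $2^t$ unless the algorithm has fully evaluated a collision $h_j(c,z)=h_j(c,z')$ with $z\ne z'$.

We bound the probability of a collision by the list-recovery argument of Ref. [11]. For a tuple $(j,c,z,z')$ with $z\neq z'$, call index $i$ *exposed* once both $H(j,z,i,c_i)$ and $H(j,z',i,c_i)$ have been queried. The tuple becomes *critical* when its number of exposed indices reaches $\lceil(1-\zeta)n\rceil$. At that moment each of the other $\lfloor\zeta n\rfloor$ indices involves an unqueried bit. So the tuple is a collision with conditional probability at most $2^{-\lfloor\zeta n\rfloor}$.

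Apply Fact 2(i), with $S_i$ the set of symbols queried at position $i$. It shows that at most $tP^22^{o(n)}$ tuples become critical in any execution. A collision is thus evaluated with probability at most $2^{-\zeta n+o(n)}$, and this case contributes $o(1)$ to $\mathbb E\,W(x)$. ∎

### 4.2 Quantum Learnability and Classical Hardness

*Proof (Theorem 3).* Let $Z_1,\dots,Z_t$ be independent, with
$$\Pr[Z_j=l]=\frac{l^2}{2}\cdot\frac{e^{-1}}{l!},\qquad l\ge1.$$
This is a Poisson distribution with mean one, reweighted by $l^2$. We have $\mathbb E[1/Z_j]=1/2$, so $m:=\mathbb E\log_2Z_j>1$ by strict convexity. By Chebyshev's inequality and the pigeonhole principle, there is a power of two $\omega=2^{mt\pm O(\sqrt t)}$ with
$$\sigma:=\Pr[\omega/2<Z_1\cdots Z_t\le\omega]=\Omega(t^{-1/2}).$$
Put
$$\beta=2^t/\omega,\qquad\alpha=\sigma\beta/4,\qquad R=2^tV/\omega^2.$$
Then $\beta=2^{-\Theta(t)}$. Hence $\alpha\to0$ as $t\to\infty$, and
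$$\beta^2=O(\alpha^2t)=O(\alpha^2\ln(1/\alpha)).\tag{8}$$

*The class.* For each $k\in\{0,1\}^n$, a separate part of the oracle provides a table of $R$ independent uniform seeds $r_{k,1},\dots,r_{k,R}\in\mathcal X$. The target $D_k^H$ is the distribution of $f(r_{k,u})$ for uniform $u\in[R]$. Both $V$ and $R$ are powers of two, so it has an exact polynomial-time classical generator.

*(a)* The generator $Q$ treats the $t$ blocks independently. In block $j$ it draws $z$ uniformly, and then chooses a codeword $c$ in one of two equally likely ways.

- It draws $c$ uniformly from $C$.
- It draws $z'\ne z$ uniformly and obtains $c$ from Lemma 6, with $O(i,s)=H(j,z,i,s)\oplus H(j,z',i,s)$.

It outputs $(c,h_j(c,z))$. If Lemma 6 produced exactly $\nu$, the mass placed on $(c,y)$ would be
$$\frac{W_j}{2|C|2^n}+\frac{W_j(W_j-1)}{2|C|(2^n-1)}\ \ge\ \frac{W_j^2}{2|C|2^n}.$$
Define $\tilde Q(x)=W(x)^2/(2^tV)$. By Lemma 6 and Markov's inequality, $\sum_x(\tilde Q(x)-Q^H(x))_+$ is negligible, except with negligible probability.

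Let $E=\{x:\omega/2<W(x)\le\omega\}$. For fixed $j$ and $c$, the map $z\mapsto h_j(c,z)$ throws $2^n$ independent balls into $2^n$ bins. Apply McDiarmid's inequality, with a union bound over $j$, $c$ and $l\le\omega$. Except with negligible probability, the fraction of bins with load $l$ is always $e^{-1}/l!+o(1)$. It follows that $\tilde Q(E)=\sigma+o(1)$. Fix an $f$ with both of these properties.

On $E$ we have $\tilde Q(x)\le1/R$, while $D_k^H(x)\ge1/R$ on the support of $D_k^H$. Hence
$$\mathrm{ov}(Q^H,D_k^H)\ge\tilde Q(E\cap\operatorname{supp}D_k^H)-o(1).$$
Over the choice of seeds, each $x\in E$ lies in the support with probability at least
$$1-e^{-RW(x)/V}\ge1-e^{-\beta/2}\ge\beta/3.$$
Changing one seed changes $\tilde Q(E\cap\operatorname{supp}D_k^H)$ by at most $1/R$, and $R\ge2^n$. McDiarmid's inequality and a union bound over $k$ now show that, except with negligible probability, every overlap is at least $\sigma\beta/3-o(1)\ge\alpha$.

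*(b)* Consider a classical learner which, together with one run of its output $G$, uses $P=2^{O(n^{1/5})}$ samples and queries. Let $x$ be the outcome of that run. Splitting the overlap into points inside and outside the data set gives
$$\mathbb E\,\mathrm{ov}(G^H,D_k^H)\le\mathbb E\,D_k^H(S)+\Pr[x\in\operatorname{supp}D_k^H\setminus S].$$
Two independent samples from the target coincide with probability at most $1/R+1/|C|$. The first term is therefore $o(1)$.

For the second term, answer the queries of the learner and of $G$ to table $k$ from an independent table. Their view is now independent of $k$, so they query this table with probability at most $P2^{-n}$. Until they do, the two experiments coincide.

In the modified experiment, the seeds that were not used to produce $S$ are uniform and independent of $(f,x)$. Each is mapped to $x$ with probability $W(x)/V$. Moreover, $x$ is the output of a classical algorithm with $O(Ptn)$ queries to the bits defining $f$, since such an algorithm can simulate the tables and the data itself. By Lemma 7, the second term is at most
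$$\frac RV\,\mathbb E\,W(x)+o(1)\le\frac{4^t}{\omega^2}+o(1)=\beta^2+o(1).$$
Together with (8), this proves (b) for classical learners.

Finally, Theorem 1 with $L=n$ and $\eta=1/n$ converts a quantum GEN-learner of size $2^{n^{1/5}}$ into a classical learner of the kind just considered. The expected score drops by only $o(1)$, so the same bound holds. ∎

Padding moves the separation to any prescribed error.

**Corollary 3.1 (Separation at Every Fixed Error).** *For every $\epsilon\in(0,1)$ there is an efficiently classically generated class for which the following hold with probability one over the oracle. A polynomial-time quantum generator is within distance $\epsilon$ of every target, for all large $n$. No polynomial-time GEN-learner, classical or quantum, is an $(\epsilon,1/2)$-PAC learner.*

*Proof.* In Theorem 3, take $\alpha<1-\epsilon$ so small that $c_1\alpha^2\ln(1/\alpha)\le\alpha/16$. Choose a dyadic $\lambda<1$ with
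$$\lambda(1-\alpha)\le\epsilon<\lambda(1-\alpha/2).$$
Let the target $\hat D_k$ sample from $D_k^H$ with probability $\lambda$, and otherwise output a new symbol $\bot$. Pad $Q$ in the same way. The first claim follows from Theorem 3(a) and the Borel-Cantelli lemma.

Now suppose that a classical generator $G$ is within $\epsilon$ of $\hat D_k$. Let $\lambda'$ be its mass outside $\bot$, and let $G_1$ be its conditional distribution there. Then $\lambda'\ge\lambda-\epsilon>0$, so $n$ rounds of rejection sampling produce $G_1$ up to error $o(1)$. We also have
$$d(G,\hat D_k)\ge\lambda\,d(G_1,D_k^H).$$
To see this, use the lower bound $\sum_x(\lambda D_k^H(x)-\lambda'G_1(x))_+$ if $\lambda'\le\lambda$, and the sum with the opposite sign otherwise. It follows that $\mathrm{ov}(G_1,D_k^H)>\alpha/2$.

An $(\epsilon,1/2)$-PAC learner thus yields a learner for the original class with score at least $\alpha/4-o(1)$ on every key. By Theorem 3(b) and Markov's inequality, for large $n$ this can happen for at most a third of the oracles.

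Suppose that a fixed learner succeeded for all large $n$ on a set of oracles of positive measure. By the Lebesgue density theorem, it would do so, from some fixed $n$ on, with probability above $1/2$ after fixing finitely many oracle bits. These bits do not affect the class for large $n$ and can be hard-wired, which contradicts the previous paragraph. There are countably many learners, so the second claim follows. ∎

## 5 Discussion and Conclusion

The answer to Question 1 is negative for learners that return classical generators, and positive for learners that return quantum generators. In the second case the advantage is quadratic in the overlap, up to a logarithmic factor, and so it disappears when arbitrarily small error is demanded. The separation of SSHE, which holds at all errors and returns a classical generator, therefore has no counterpart in query complexity relative to a random oracle. The quantum learner of Theorem 3 ignores its data. Its advantage comes entirely from running a quantum generator, and Theorem 1 shows that quantum training alone could not have produced it.

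Several questions remain.

1. What is the exact trade-off? For small overlap, Theorems 2 and 3 differ by a factor $O(\log(1/\alpha))$. For small error, Corollary 3.1 and its proof place the largest ratio between classical and quantum error strictly above one, and Theorem 2 bounds it by two.
2. The learner of Theorem 2 is efficient only in queries. Under what assumptions can it be made efficient in time, as in Corollary 1.1?
3. Our simulations use classical samples and total variation distance. What can be said for quantum samples, or for the Kullback-Leibler divergence?
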